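# A Short Proof of the Formulation Hierarchy for Hop Constrained Steiner Trees with Multiple Root Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouveia, Leitner and Ljubić ranked a path formulation and several layered graph formulations of the hop constrained Steiner tree problem with multiple roots by their linear programming bounds. We give one short proof of both of their hierarchies: the one in which hop limits apply to terminals only, and the one in which they also apply between roots. Path solutions are lifted to layered graphs by a monotone recursion. All separations follow from one half-integral pattern on four graphs with at most ten nodes. The proof also shows that the path formulation is dominated one step earlier in each hierarchy than originally stated.

*Keywords:* Integer programming, Steiner tree, Hop constraints, Layered graphs

## 1. Introduction

Hop limits are a standard way to control delay in a tree network. Gouveia, Simonetti and Uchoa [4] showed that they can be built into a layered graph, whose directed cut formulation dominates earlier single-root models. Node-based models are studied in [5, 6]. For several roots, Gouveia, Leitner and Ljubić proposed flow and path models [2], followed by layered graph models [3].

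An instance of their problem consists of a graph $G=(V,E)$, edge costs $c\ge 0$, a hop limit $H$, a nonempty set $R$ of *roots* and a set $T\subseteq V\setminus R$ of *terminals*. The set $T'$ of *relevant nodes* is either $T\cup R$ or $T$. One seeks a cheapest subtree that contains $R\cup T$ and joins every root to every relevant node by at most $H$ edges.

The main results of [3], Theorems 4.1 and 4.2, compare the linear programming (LP) relaxations of these models for the two choices of $T'$. Their proof occupies Lemmas 3–15 of that paper. It uses four drawn fractional solutions, an adaptation of an example from [4], and separations quoted as well known. All references to numbered items of [3] are to the technical report.

*Our Contribution.* We prove all these relations, for both choices of $T'$ at once, from three inclusions and four small instances. The main inclusion (Lemma 1) becomes two short inductions once we record the capacity used *up to* a layer. The four instances share one fractional pattern and have explicit costs, so they separate LP values and not just feasible regions. We also find that the layered outdegree constraints, used in [3] to dominate the path model, are not needed for that purpose.

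Several ingredients come from earlier work. The models and the degree identities (6) are from [2, 3]. Filling layers greedily from the root, decomposing layered flows into paths, and bounding the depth of a node by a terminal behind it all occur in [3]. Our first instance exploits an observation of [4]: a path model may use one capacity at different positions for different terminals. Cumulative depth variables, for nodes rather than arcs, appear in [5, 6]. The only results we use without proof are the max-flow min-cut theorem and flow decomposition [1].

*Outline of the Paper.* Sections 2 and 3 put the models into a common form. Section 4 states and proves the hierarchy, and Section 5 concludes. The Appendix, which the proof does not use, compares one further pair of models.

*Notation.* Let $S=V\setminus(R\cup T)$ be the set of Steiner nodes, and let $A$ contain both orientations of every edge. We write $ij$ for the edge $\{i,j\}$. The edges at $i$, the arcs entering $i$ and the arcs leaving $i$ form the sets $\delta(i)$, $\delta^-(i)$ and $\delta^+(i)$. The sum of a vector $z$ over a set $B$ is $z[B]$. Each model is identified with its LP relaxation.

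## 2. Generic Formulation

Every model minimizes $\sum_e c_ex_e$ over $x\in[0,1]^E$ and $y\in[0,1]^V$, with $y_i=1$ for $i\in R\cup T$. For each root $s$ there is an arc vector $a^s\ge0$ that vanishes on $\delta^-(s)$. The common constraints are

$$x_{ij}\le y_i\qquad i\in S,\ ij\in E,\tag{1}$$

$$x[E]=y[V]-1,\tag{2}$$

$$x[\delta(i)]\ge 2y_i\qquad i\in S,\tag{3}$$

$$a^s_{ij}+a^s_{ji}\le x_{ij}\qquad s\in R,\ ij\in E,\tag{4}$$

$$a^s[\delta^-(i)]\le y_i\qquad s\in R,\ i\ne s,\ \text{with equality if } i\in T'.\tag{5}$$

Some models also require:

**(I)** All constraints (4) and (5) hold with equality.

Under (I), for every root $s$,

$$x[E]=a^s[A]=y[V]-1\qquad\text{and}\qquad x[\delta(i)]=y_i+a^s[\delta^+(i)]\quad(i\in S).\tag{6}$$

### 2.1. Disaggregated Path Formulation

Model $\mathrm{UPath}^{DI}$ consists of (1)–(5), (I) and the following condition. For each $s\in R$ and $t\in T'\setminus\{s\}$, the directed $s$–$t$ paths with at most $H$ arcs carry nonnegative weights of sum one, and those through any arc $(i,j)$ weigh at most $a^s_{ij}$ in total.

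In [3] this model has $a^s[\delta^+(i)]\ge y_i$ for $i\in S$ in place of (2) and (3). The two versions are equivalent by (6).

## 3. Layered Graph Formulations

The layered graph of a root $s$ has a node $s_0$ and copies $i_1,\dots,i_{H(i)}$ of every $i\neq s$. It contains the arc $(i_{h-1},j_h)$ whenever both ends exist and $(i,j)\in A$. There are two versions.

- In the *standard* graph, $H(i)=H$ for $i\in T'$ and $H(i)=H-1$ otherwise.
- In the *extended* graph, used only for $T'=T$, $H(i)$ equals $H$ on $T$, $H'$ on $R$ and $H'-1$ on $S$. Here $H'=2H-\operatorname{diam}(T)$, where $\operatorname{diam}(T)$ is the least diameter of a subtree of $G$ containing $T$.

The arc $(i_{h-1},j_h)$ has a variable $X^{sh}_{ij}\ge0$. (We index an arc by the layer of its head, whereas [3] uses the tail.) Variables of absent arcs are zero. Put

$$a^s_{ij}=\sum_h X^{sh}_{ij},\qquad Y^{sh}_j=\sum_i X^{sh}_{ij}.\tag{7}$$

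Model $\mathrm{LG}$ consists of (1)–(5), (7) and

$$X^{sh}_{jk}\le\sum_{i\ne k}X^{s,h-1}_{ij}\qquad s\in R,\ (j,k)\in A,\ j\ne s,\ h\ge1.\tag{8}$$

Superscripts indicate which of (I) and the following conditions are added.

**(C)** For each $s\in R$ and $t\in T'\setminus\{s\}$, the capacities $X^s$ admit a unit flow from $s_0$ to the set of copies of $t$. On extended graphs this is required for all $t\in(T\cup R)\setminus\{s\}$.

**(O)** $\sum_kX^{s,h+1}_{ik}\ge Y^{sh}_i$ for all $s\in R$, $i\in S$ and $h$.

**(R)** $Y^{sh}_q=Y^{qh}_s$ for all distinct roots $s,q$ and all $h$.

By max-flow min-cut, (C) is equivalent to the directed cutset constraints of [3].

A layered model uses extended graphs exactly when $T'=T$ and it includes (I). Thus, for $T'=T$, our $\mathrm{LG}^{I},\mathrm{LG}^{CI},\mathrm{LG}^{CIO},\mathrm{LG}^{CIOR}$ are the models $\mathrm{LG}_E,\mathrm{LG}_E^{C},\mathrm{LG}_E^{CO},\mathrm{LG}_E^{COR}$ of [3]. The other names are unchanged, except that [3] does not consider $\mathrm{LG}^I$ for $T'=T\cup R$.

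The extended models of [3] omit (1) and (2), but both are redundant in any layered model with (I). Indeed, (2) is part of (6), and summing (8) over $h$ gives $a^s_{jk}\le y_j-a^s_{kj}$ for $j\in S$, which is (1). Likewise, summing (O) over $h$ and using (6) shows that (I) and (O) make (3) redundant.

## 4. Polyhedral Comparison

Let $v(M)$ be the optimal value of model $M$, or $+\infty$ if it is infeasible. We write $M\to N$, and call $N$ *strictly stronger* than $M$, if $v(M)\le v(N)$ on all instances and $v(M)<v(N)$ on some instance. Two models are *incomparable* if each has the strictly larger value on some instance.

**Theorem 4.1.** *Both for $T'=T\cup R$ and for $T'=T$,*

$$
\begin{array}{ccccc}
 & & \mathrm{UPath}^{DI} & & \\
 &\nearrow& &\searrow& \\
\mathrm{LG}&\to&\mathrm{LG}^{C}&\to&\mathrm{LG}^{CI}\to\mathrm{LG}^{CIO}\to\mathrm{LG}^{CIOR}\\
 &\searrow& &\nearrow& \\
 & & \mathrm{LG}^{I} & &
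\end{array}
$$

*and $\mathrm{LG}^C$ is incomparable with each of $\mathrm{UPath}^{DI}$ and $\mathrm{LG}^I$. All the strict inequalities are attained on feasible instances with two roots, at most ten nodes and $H\le4$.*

This contains Theorems 4.1 and 4.2 of [3]. Their relation $\mathrm{UPath}^{DI}\to\mathrm{LG}^{CIO}$ is the composition of two of our arrows.

### 4.1. Dominance

**Lemma 1.** *Every solution of $\mathrm{UPath}^{DI}$ yields a solution of $\mathrm{LG}$ with the same $(x,y)$.*

*Proof.* Fix a root $s$ and omit it as a superscript. Let $F^0=0$, and for $h=1,\dots,H$ define

$$F^h_{sk}=a_{sk},\qquad F^h_{jk}=\min\Big\{a_{jk},\ \sum_{i\ne k}F^{h-1}_{ij}\Big\}\quad(j\ne s),\qquad X^h=F^h-F^{h-1}.$$

Then $X^1\ge0$ is supported on $\delta^+(s)$, the later $X^h$ vanish on $\delta^+(s)$, and all vanish on $\delta^-(s)$. The map $z\mapsto\min\{a_{jk},z\}$ is nondecreasing and 1-Lipschitz. Hence induction on $h$ gives

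$$0\le X^h_{jk}\le\sum_{i\ne k}X^{h-1}_{ij}\qquad(j\neq s,\ h\ge2),$$

so (8) holds. Also $\sum_hX^h=F^H\le a$, which gives the inequalities in (4) and (5).

For $t\in T'\setminus\{s\}$, let $f^h_{jk}$ be the weight of the $s$–$t$ paths that have $(j,k)$ among their first $h$ arcs. Then $f^0=0$ and $f^h\le a$. A path never turns back, so $f^h_{jk}\le\sum_{i\ne k}f^{h-1}_{ij}$ for $j\ne s$. By induction $f^h\le F^h$, and therefore

$$1=f^H[\delta^-(t)]\le F^H[\delta^-(t)]\le a[\delta^-(t)]=1.$$

This is the equality in (5). Finally, set $X^H_{jk}=0$ for $k\notin T'$, since these arcs are absent. They occur on no right-hand side of (8) with $h\le H$ and in no equality of (5). □

**Lemma 2.** *Every solution of a layered model, for either choice of $T'$, yields a solution of $\mathrm{LG}$ for $T'=T$ with the same $(x,y)$. If the former satisfies (C), so does the latter.*

*Proof.* Delete all copies $i_h$ with $i\notin T$ and $h\ge H$. What remains lies in the standard graph for $T'=T$. Every remaining copy keeps all its entering arcs, and every copy of a terminal remains. So (8), the indegrees of the terminals and the flows to them are preserved, while $a^s$ can only decrease. □

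**Lemma 3.** *Every solution of $\mathrm{LG}^{CI}$ yields a solution of $\mathrm{UPath}^{DI}$ with the same $(x,y)$.*

*Proof.* The models share (1)–(5) and (I), so only the path weights are missing. For $t\in T'\setminus\{s\}$, decompose the unit flow of (C) into paths of the acyclic layered graph. Since $H(t)=H$, each projects to an $s$–$t$ walk with at most $H$ arcs. Remove the cycles from these walks. The resulting paths load $(i,j)$ with at most $\sum_hX^{sh}_{ij}=a^s_{ij}$. □

### 4.2. Separation

Each graph $G_k$ in Table 1 has one or two *hubs*, joined by *spokes* to each of the nodes $1,2,3,4$. The table lists the remaining edges. The hubs are the Steiner nodes, and every other non-root node is a terminal.

**Table 1:** The four instances.

| $k$ | Hubs | Remaining edges of $G_k$ | $R$ | $H$ |
|---|---|---|---|---|
| 1 | $u$ | $12,\ 34$ | $\{1,2\}$ | 3 |
| 2 | $u$ | $12,\ 34,\ 15,\ 46$ | $\{1,3\}$ | 4 |
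| 3 | $u,w$ | $12,\ 15,\ 16,\ 27$ | $\{3,5\}$ | 3 |
| 4 | $u,w$ | $12,\ 25,\ 56,\ 37,\ 48$ | $\{1,2\}$ | 3 |

In instances 1 and 2 we take $G=G_k$, with cost one on $u1,u3,u4$ and zero elsewhere. In instances 3 and 4, $G$ is the complete graph on the nodes of $G_k$, with cost zero on $G_k$ and one elsewhere.

All four instances use the point

$$\bar y=1,\qquad \bar x=\tfrac12\text{ on the spokes},\qquad\bar x=1\text{ on the remaining edges of }G_k,$$

with $\bar x=0$ outside $G_k$. It satisfies (1)–(3), since $\bar x[E]=|V|-1$ and every hub has four spokes. Its cost is $3/2$ in instances 1 and 2, and zero in instances 3 and 4.

A tree that contains $R\cup T$, has no Steiner leaf and has depth at most $H$ from $s$ defines a 0/1 vector $X^s$ on the standard graph for $T'=T\cup R$. This vector satisfies (8), (C) and (O), and so does any average of such vectors.

Each instance has such a tree of diameter at most $H$: take the spokes and pendant edges for $k=1,2$, and a star on $R\cup T$ for $k=3,4$. Hence $H'\ge H$ and all models are feasible. Moreover, a solution for $T'=T\cup R$ gives a solution of the same model and cost for $T'=T$. This is immediate for the path model. For layered models it follows from $H'\ge H$ if (I) is present, and from Lemma 2 otherwise. We therefore construct solutions only for $T'=T\cup R$. Our lower bound arguments apply to both cases.

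Given a solution of a layered model and a root $s$, say that $i$ *occurs in layer* $h$ if $Y^{sh}_i>0$. By (8), every arc of positive value ends a path of such arcs from $s_0$. We use three simple facts.

- **(a)** No node occurs in a layer smaller than its distance from $s$ in the support of $x$. In particular, this distance is at most $H$ for terminals.
- **(b)** If adjacent nodes $i,j\ne s$ occur only in one common layer, then $a^s_{ij}=a^s_{ji}=0$. Under (I) this gives $x_{ij}=0$.
- **(c)** If $i\ne s$ is the only neighbor of a terminal $t$ in the support of $x$, then $i$ occurs only in layers $h\le H-1$. Indeed, (8) gives $1=\sum_{h\le H}X^{sh}_{it}\le\sum_{h\le H-1}Y_i^{sh}$, which exhausts the bound (5) for $i$.

**Lemma 4.** *In instance 1, $v(\mathrm{LG}^I)\le 3/2$ and $v(\mathrm{UPath}^{DI})\le3/2$, while $v(\mathrm{LG}^C)\ge2$.*

*Proof.* For root 1, put value $1$ on $(1_0,2_1)$ and value $1/2$ on

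$$(1_0,u_1),\ (2_1,u_2),\ (u_1,3_2),\ (u_1,4_2),\ (3_2,4_3),\ (4_2,3_3).$$

For root 2, exchange the nodes 1 and 2. This extends $(\bar x,\bar y)$ to a solution of $\mathrm{LG}^I$. The same vectors $a^s$ serve for $\mathrm{UPath}^{DI}$. Root 1 gives weight $1$ to the path $12$ and weight $1/2$ to each of $12u3$, $1u43$, $12u4$ and $1u34$. Root 2 is symmetric.

Now take a solution of $\mathrm{LG}^C$ and consider root 1. The unit flows to 3 and 4 follow walks with at most three arcs that never return to 1.

- The walks to 3 are $1u3$, $1u43$ and $12u3$. Each uses $(1_0,u_1)$ or $(u_2,3_3)$.
- The walks to 4 are $1u4$, $1u34$ and $12u4$. Each uses $(u_1,4_2)$, $(u_1,3_2)$ or $(u_2,4_3)$.

These five distinct arcs thus have total value at least two. By (4), $x_{u1}+x_{u3}+x_{u4}\ge2$. □

**Lemma 5.** *In instance 2, $v(\mathrm{LG}^{CIO})\le3/2$ and $v(\mathrm{LG}^{CIOR})\ge2$.*

*Proof.* Let $B_{ij}$ be the spanning tree formed by the spokes $ui,uj$ and all non-spoke edges. For root 1 average $B_{13}$ and $B_{24}$. For root 3 average $B_{14}$ and $B_{23}$. Each tree has depth four from its root, and both averages equal $(\bar x,\bar y)$. This gives a solution of $\mathrm{LG}^{CIO}$.

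Take a solution of $\mathrm{LG}^{CIOR}$. For root 3, node 1 occurs only in layers $h\le3$, by (c). For root 1, the same then holds for node 3 by (R), and it holds for node 4 by (c). So the unit flows from root 1 to 3 and 4 again follow the six walks listed in Lemma 4, and again $x_{u1}+x_{u3}+x_{u4}\ge2$. □

In instances 3 and 4, a model has value zero exactly when it has a solution supported on $G_k$.

**Lemma 6.** *In instance 3, $v(\mathrm{LG}^C)=0$, while $v(\mathrm{LG}^I)>0$ and $v(\mathrm{UPath}^{DI})>0$.*

*Proof.* For each root, average the breadth-first trees of $G_3-u$ and $G_3-w$. They have depth three and share no spoke, so they extend $(\bar x,\bar y)$ to a solution of $\mathrm{LG}^C$.

Suppose that $\mathrm{LG}^I$ or $\mathrm{UPath}^{DI}$ has a solution supported on $G_3$, and consider root 3. In $\mathrm{LG}^I$, nodes 1 and 2 occur only in layer 2 by (a) and (c), so $x_{12}=0$ by (b). In $\mathrm{UPath}^{DI}$, all paths to 6 enter 1 by a spoke, and all paths to 7 enter 2 by a spoke. This exhausts both indegrees, so again $x_{12}=0$. But without the edge $12$, terminal 7 is at distance $4>H$ from root 5, a contradiction. □

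**Lemma 7.** *In instance 4, $v(\mathrm{LG}^{CI})=0$ and $v(\mathrm{LG}^{CIO})>0$.*

*Proof.* Let $s$ be either root and $q$ the other. Average the breadth-first trees from $s$ in $G_4-u$ and $G_4-w$. They have depth three and omit only the spokes at $q$. Add value $1/2$ on $(q_1,u_2)$ and $(q_1,w_2)$. This preserves (8) and (C) and establishes (I) for $(\bar x,\bar y)$.

Suppose that $\mathrm{LG}^{CIO}$ has a solution supported on $G_4$, and consider root 1. The unit flow to 6 must follow $1256$, so node 2 occurs only in layer 1. Nodes 3 and 4 occur only in layer 2, by (a) and (c). Thus no neighbor of a hub occurs beyond layer 2, and (O) confines the hubs to layer 1. Now (b) gives $x_{2u}=x_{2w}=0$. But without these edges, terminal 7 is at distance $4>H$ from root 2, contradicting (a). □

*Proof of Theorem 4.1.* Lemmas 1 and 3 give $v(M)\le v(N)$ for the two arrows at $\mathrm{UPath}^{DI}$. Lemma 2 gives it for $\mathrm{LG}\to\mathrm{LG}^I$ and $\mathrm{LG}^C\to\mathrm{LG}^{CI}$ when $T'=T$. Every other arrow only adds constraints.

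For $M\in\{\mathrm{UPath}^{DI},\mathrm{LG}^I\}$, Lemmas 4 and 6 now give, respectively,

$$v(\mathrm{LG})\le v(M)<v(\mathrm{LG}^C)\le v(\mathrm{LG}^{CI})\qquad\text{and}\qquad v(\mathrm{LG})\le v(\mathrm{LG}^C)<v(M)\le v(\mathrm{LG}^{CI}).$$

These chains prove both incomparabilities and the strictness of the six arrows between $\mathrm{LG}$ and $\mathrm{LG}^{CI}$. The last two arrows are strict by Lemmas 7 and 5. □

## 5. Conclusions

Both hierarchies of [3] follow from a cumulative recursion, a truncation, a flow decomposition and four instances built on one pattern. Writing the models over common constraints also shows that $\mathrm{LG}^{CI}$, called $\mathrm{LG}^C_E$ when $T'=T$, is already strictly stronger than the path model. The reason is that, under (I), the degree inequalities (3) supply the only outdegree condition that the path model requires.

## Appendix

Among the models compared in [3], Theorem 4.1 leaves only one pair undecided.

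**Lemma 8.** *For $T'=T$, the models $\mathrm{UPath}^{DI}$ and $\mathrm{LG}^I=\mathrm{LG}_E$ are incomparable.*

*Proof.* Change the costs of instance 1 to one on $u1,u2$ and zero elsewhere. Every path from 1 to 3 uses one of these two edges, so $v(\mathrm{UPath}^{DI})\ge1$. In the layered solution of Lemma 4, replace each $1/2$ by $1/3$, and for both roots add value $1/3$ on $(u_2,3_3)$ and $(u_2,4_3)$. This solves $\mathrm{LG}^I$ at cost $2/3$, with $x_{12}=1$, $x_{u1}=x_{u2}=1/3$ and $x_{u3}=x_{u4}=x_{34}=y_u=2/3$.

For the other direction, delete node 6 from instance 3. Then $\operatorname{diam}(T)=2$ and $H'=4$. Assign the whole value $\bar x$ of each edge to the following orientation:

- for root 5, $\;5\to1\to2\to7$ and $\{1,2\}\to\{u,w\}\to\{3,4\}$;
- for root 3, $\;\{1,3\}\to\{u,w\}\to\{2,4\}$, $\;2\to1\to5$ and $2\to7$.

Each terminal is reached within three arcs, either by one path avoiding the hubs or by two paths of weight $1/2$ through different hubs. Hence $v(\mathrm{UPath}^{DI})=0$.

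Suppose that $\mathrm{LG}^I$ has a solution of cost zero. For both roots, node 2 occurs only in layer 2, by (a) and (c). For root 5 this forces $x_{12}=1$. For root 3, node 1 does not occur in layer 1, so $a^3_{12}=0$ and (I) gives $a^3_{21}=1$. Thus node 1 is entered only from node 2 and occurs only in layer 3. The hubs have no copies in layer 4, so (I) gives $x_{1u}=x_{1w}=0$. Terminal 4 is then at distance at least four from root 5, contradicting (a). □
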